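\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Integrality for the Design of\\ Line Replaceable Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Line Replaceable Unit (LRU) is a group of parts that is exchanged as a whole when one of them fails. Driessen, de Kruijff, Arts and van Houtum model the choice of LRUs as a set partitioning problem. Their main theorem says that every extreme optimal point of its linear relaxation is integer. We give a short, self-contained proof for arbitrary precedence graphs and superadditive failure rates. It rests on one inequality for removal costs, an induction along a minimum cut, and a counting argument, and it needs no theory of balanced matrices. We also give a system with four parts in which an intermediate claim of the original proof fails.
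\end{abstract}

\section{Introduction}

A firm that maintains complex equipment must decide which parts to replace together. Such a group of parts is called a Line Replaceable Unit (LRU). A large LRU may be quick to remove, but it fails often and is expensive to buy. \citet{driessen2023} capture this trade-off in the problem \textsc{LRU Design}, and formulate it as a set partitioning problem. Their main result (Theorem~4; we use the numbering of the arXiv version) is that all extreme optimal points of the linear relaxation are integer, although the feasible polyhedron can have fractional extreme points. Column generation therefore solves \textsc{LRU Design} without branching.

Their argument is the only one that we know of. It first shows that optimal LRUs are connected. It then establishes four inclusions between sets of broken connections, and uses them in an exchange argument on a shortest cycle of overlapping LRUs. Finally, it translates the absence of such cycles into total balancedness of a matrix and applies a theorem of \citet{fulkerson1974}. We keep two ideas from this argument: a precedence path cannot enter or leave a LRU without using a boundary connection, and superadditivity makes it profitable to split a LRU into pieces that are no harder to remove.

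Our approach relates to research on posimodular set functions. The step in Lemma~\ref{lem:anchor} that turns a cover into a partition is a standard uncrossing argument from multiway partitioning \citep{svitkina2004,chekuri2011}. What we call a set with anchor $v$ corresponds to a $v$-solid set in the work of \citet{sakashita2006}, who show that such sets form a tree hypergraph. Earlier results of this type for source location are due to \citet{barasz2005} and \citet{heuvel2008}. These structure theorems offer another way to finish the proof once anchors are available. We do not use them, because the little that we need has a direct proof (Lemma~\ref{lem:disjoint}). The recursion along a minimum cut in that proof is in the spirit of \citet{gomory1961}, and our final count follows the kernel method from graph coloring; see \citet{galvin1995}.

This paper makes two contributions. We give (i) a short proof of the integrality theorem at full strength. The only fact taken from elsewhere is that a polyhedron described by integer data has rational extreme points. We show (ii) that an optimal solution can contain a LRU cycle, contrary to Theorem~2 of \citet{driessen2023}. Our proof therefore also closes a gap in the original one.

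Section~\ref{sec:model} describes the model and derives the inequality for removal costs. Section~\ref{sec:sp} contains the relaxation, the proof of integrality and the counterexample. Section~\ref{sec:conclusions} concludes.

\section{Model}
\label{sec:model}

We begin with a small system, to which we return in Section~\ref{sec:sp}, and then state the general model.

\subsection{An illustrative example}
\label{sec:example}

A hub $0$ carries three attachments $1$, $2$ and $3$, each connected to the hub only. Every part costs $1$. Breaking a connection costs $2$, and connections may be broken in any order. The hub fails at rate $3$ and each attachment at rate $1$. These rates add up within a LRU, except that the LRU of all four parts fails at rate $8$ instead of $6$. When a LRU fails, we break the connections that leave it and buy all its parts. Table~\ref{tab:example} gives the resulting costs.

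\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\hline
LRU & Failure rate & Removal cost & Purchase cost & Cost per time unit\\
\hline
Hub only & 3 & 6 & 1 & 21\\
Hub, one attachment & 4 & 4 & 2 & 24\\
Hub, two attachments & 5 & 2 & 3 & 25\\
All four parts & 8 & 0 & 4 & 32\\
$k$ attachments, no hub & $k$ & $2k$ & $k$ & $3k^2$\\
\hline
\end{tabular}
\caption{Costs of all LRUs in the example}
\label{tab:example}
\end{table}

There are three best designs. Each keeps one attachment separate and groups the other three parts, at cost $3+25=28$.

\subsection{A generic model}

The parts and their connections form a finite graph $G=(V,E)$. Part $v$ has purchase cost $\ell(v)>0$, and breaking connection $e$ costs $w(e)>0$. The precedence graph $D=(E,A)$ is an acyclic directed graph on the connections. An arc $(f,e)$ means that $e$ must be broken before $f$, and arcs only join connections that share an endpoint. Let $H(f)$ consist of $f$ and all connections reachable from $f$ in $D$.

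For $Q\subseteq V$, let $B(Q)$ be the set of connections with exactly one endpoint in $Q$. Removing $Q$ requires breaking the connections in $\Gamma(Q)=\bigcup_{f\in B(Q)}H(f)$. We write
\[
g(Q)=\sum_{e\in\Gamma(Q)}w(e)\qquad\text{and}\qquad \ell(Q)=\sum_{v\in Q}\ell(v)
\]
for the removal cost and the purchase cost of $Q$.

A LRU is a nonempty set $Q\subseteq V$. It fails at rate $\lambda(Q)>0$, where $\lambda$ is superadditive: $\lambda(X)+\lambda(Y)\le\lambda(X\cup Y)$ for disjoint LRUs $X$ and $Y$. Its cost per time unit is
\[
\omega(Q)=\lambda(Q)\bigl(g(Q)+\ell(Q)\bigr).
\]
A LRU design is a partition $S$ of $V$ into LRUs, and \textsc{LRU Design} asks for one that minimizes $\sum_{Q\in S}\omega(Q)$.

The two graphs enter our proof only through the next lemma, which says that $g$ is symmetric and posimodular. We say that $X$ \emph{splits} a set $U$ if $U\cap X$ and $U\setminus X$ are both nonempty.

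\begin{lemma}
\label{lem:posi}
For all $X,Y\subseteq V$, we have $g(X)=g(V\setminus X)$ and
\begin{equation}
g(X\setminus Y)+g(Y\setminus X)\le g(X)+g(Y).
\label{eq:posi}
\end{equation}
\end{lemma}

\begin{proof}
Symmetry holds because $B(X)=B(V\setminus X)$. Fix $e\in E$, let $E_e=\{f\in E: e\in H(f)\}$, and let $U_e$ be the set of endpoints of these connections. Each $f\in E_e$ has a path to $e$ in $D$. This path stays in $E_e$, and consecutive connections on it share an endpoint, so the graph $(U_e,E_e)$ is connected. Hence, for every $Q\subseteq V$,
\[
e\in\Gamma(Q)\iff E_e\cap B(Q)\neq\emptyset\iff Q\text{ splits }U_e.
\]
If neither $X$ nor $Y$ splits $U_e$, then neither $X\setminus Y$ nor $Y\setminus X$ does. If $X\setminus Y$ and $Y\setminus X$ both split $U_e$, then $U_e$ contains a part from each of them, so $X$ and $Y$ both split $U_e$. Thus $w(e)$ is counted at least as often on the right of \eqref{eq:posi} as on the left.
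\end{proof}

\section{Set partitioning formulation}
\label{sec:sp}

Let $\mathscr{S}$ be the collection of all LRUs.\footnote{\citet{driessen2023} also allow a variable for the empty set. It occurs in no equation, so it equals $0$ or $1$ at every extreme point and does not affect the other variables.} The relaxation studied by \citet{driessen2023} is
\[
\text{(LPM)}\qquad
\begin{aligned}[t]
\min_x\quad&\sum_{Q\in\mathscr{S}}\omega(Q)x_Q\\
\text{s.t.}\quad&\sum_{Q\in\mathscr{S}:\,v\in Q}x_Q=1, &&\forall v\in V,\\
&0\le x_Q\le 1, &&\forall Q\in\mathscr{S}.
\end{aligned}
\]
The upper bounds are implied by the other constraints. The integer feasible points are exactly the incidence vectors of LRU designs.

\subsection{Integrality of LPM}

We first show that every LRU in an optimal solution contains a special part, its anchor. We then show that the anchors of any collection of LRUs can be covered by disjoint members of that collection. Repeated use of this fact decomposes an optimal solution into LRU designs.

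\begin{definition}
A part $a\in Q$ is an \emph{anchor} of the LRU $Q$ if $g(X)>g(Q)$ for every $X$ with $a\in X\subsetneq Q$.
\end{definition}

In particular, a LRU with a single part has that part as its anchor.

\begin{lemma}
\label{lem:anchor}
If $x$ is optimal for LPM and $x_Q>0$, then $Q$ has an anchor.
\end{lemma}

\begin{proof}
Suppose that $Q$ has no anchor. Then $Q$ is covered by nonempty proper subsets $X\subsetneq Q$ with $g(X)\le g(Q)$. Choose such a cover $\mathscr{J}$ with $\sum_{X\in\mathscr{J}}|X|$ minimum. Suppose that two distinct members $X$ and $Y$ intersect. By \eqref{eq:posi}, we may name them so that $g(X\setminus Y)\le g(X)$. Replacing $X$ by $X\setminus Y$, or dropping $X$ if this difference is empty, contradicts the choice of $\mathscr{J}$. So $\mathscr{J}$ partitions $Q$.

Every $X\in\mathscr{J}$ satisfies $g(X)\le g(Q)$ and $\ell(X)<\ell(Q)$. With superadditivity, this gives
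\[
\sum_{X\in\mathscr{J}}\omega(X)<\bigl(g(Q)+\ell(Q)\bigr)\sum_{X\in\mathscr{J}}\lambda(X)\le\omega(Q).
\]
Add $x_Q$ to $x_X$ for each $X\in\mathscr{J}$, and then set $x_Q$ to zero. The new solution is feasible and strictly cheaper, a contradiction.
\end{proof}

From now on, fix one anchor $a(Q)$ for each LRU $Q$ that has any.

\begin{lemma}
\label{lem:disjoint}
Let $\mathscr{C}$ be a nonempty collection of LRUs with anchors, and let $T=\{a(Q):Q\in\mathscr{C}\}$. Then $T$ is covered by a collection $\mathscr{K}\subseteq\mathscr{C}$ of pairwise disjoint LRUs.
\end{lemma}

\begin{proof}
We use induction on $|T|$. If $|T|=1$, any single member of $\mathscr{C}$ covers $T$. Otherwise, let $X_1$ minimize $g$ among the subsets of $V$ that split $T$. By symmetry, $X_2=V\setminus X_1$ is also a minimizer. We claim that for $\{i,j\}=\{1,2\}$ and $Q\in\mathscr{C}$,
\begin{equation}
a(Q)\in X_i\ \text{ and }\ Q\not\subseteq X_i\quad\Longrightarrow\quad T\cap X_j\subseteq Q.
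\label{eq:claim}
\end{equation}
Indeed, in this situation $a(Q)\in Q\setminus X_j\subsetneq Q$, so $g(Q\setminus X_j)>g(Q)$. Then \eqref{eq:posi} gives $g(X_j\setminus Q)<g(X_j)$, so $X_j\setminus Q$ does not split $T$. This set misses $a(Q)\in T$, and hence it misses all of $T$. This proves \eqref{eq:claim}.

For $i=1,2$, apply the induction hypothesis to $\{Q\in\mathscr{C}:a(Q)\in X_i\}$. It yields a subcollection $\mathscr{K}_i$ of pairwise disjoint LRUs that covers $T\cap X_i$. If, for some $i$, a member of $\mathscr{K}_i$ is not contained in $X_i$, then $\mathscr{K}_i$ covers all of $T$ by \eqref{eq:claim}, and we take $\mathscr{K}=\mathscr{K}_i$. Otherwise the members of $\mathscr{K}_1$ lie in $X_1$ and those of $\mathscr{K}_2$ lie in $X_2$, and we take $\mathscr{K}=\mathscr{K}_1\cup\mathscr{K}_2$.
\end{proof}

The main result now follows by counting.

\begin{theorem}
\label{thm:integrality}
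Every optimal solution to LPM that is an extreme point of the feasible polyhedron is integer.
\end{theorem}

\begin{proof}
Let $x$ be such a solution. It is rational, so $Nx$ is integer for some positive integer $N$. Make a list with $Nx_Q$ copies of each LRU $Q$. Every part lies in exactly $N$ entries of the list, and every entry has an anchor by Lemma~\ref{lem:anchor}.

We empty the list in rounds. In each round, apply Lemma~\ref{lem:disjoint} to the LRUs that are still listed, and delete one copy of each member of $\mathscr{K}$. Let $m$ be the number of rounds, and let $Q$ be deleted in the last one. Since $Q$ was listed at the start of every round, every round deleted an entry containing $a(Q)$. Hence $m\le N$.

On the other hand, all $N$ entries that contain a given part are deleted, and at most one of them is deleted per round. So $m=N$, and every round covers every part exactly once. Each round is therefore a LRU design, and $x$ is the average of the incidence vectors of these $N$ designs. As $x$ is an extreme point, it equals each of them.
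\end{proof}

\begin{remark}
\label{rem:general}
The proof uses only that $g$ is nonnegative and satisfies Lemma~\ref{lem:posi}, that $\ell$ is nonnegative and strictly increasing under inclusion, and that $\lambda$ is positive and superadditive. In particular, Theorem~\ref{thm:integrality} remains true when purchase costs are not additive but have these two properties.
\end{remark}

\subsection{Cycles in optimal solutions}

\citet{driessen2023} call connected LRUs $Q_1,\dots,Q_n$ with $n\ge3$ a \emph{LRU cycle} if, with indices modulo $n$, the sets $Q_i\cap Q_{i+1}$ are nonempty and no two consecutive ones are comparable under inclusion. Their Theorem~2 asserts that the LRUs with $x_Q>0$ in an optimal solution $x$ contain no such cycle. The following example, which plays no role in the proof above, shows that this can fail.

\begin{example}
Take the system of Section~\ref{sec:example}, whose failure rates are superadditive. Put $r_0=19$ and $r_1=r_2=r_3=3$. Table~\ref{tab:example} shows that $\omega(Q)\ge\sum_{v\in Q}r_v$ for every LRU $Q$. Every feasible solution to LPM therefore costs at least $\sum_{v\in V}r_v=28$.

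Let $Q_i=V\setminus\{i\}$ for $i=1,2,3$. The three designs $\{Q_i,\{i\}\}$ each cost $28$, so their average is optimal for LPM. It uses the connected LRUs $Q_1$, $Q_2$ and $Q_3$, whose pairwise intersections are $\{0,3\}$, $\{0,1\}$ and $\{0,2\}$. These LRUs form a LRU cycle. Moreover, their incidence vectors restricted to the three attachments form a $3\times3$ matrix with two ones in every row and column, so the matrix of this solution is not balanced. \hfill$\diamond$
\end{example}

The gap is in the proof of their Lemma~5, which uses that three consecutive members of a shortest cycle have no part in common. In the example, all three contain the hub. The optimal solution above is not an extreme point, so it is consistent with Theorem~\ref{thm:integrality}. With $N=3$, the rounds in our proof recover the three designs.

\section{Conclusions}
\label{sec:conclusions}

We proved that the relaxation of \textsc{LRU Design} has only integer extreme optimal points, under the assumptions of \citet{driessen2023}. The reason is that removal costs are symmetric and posimodular. Optimality then forces every LRU in use to have an anchor, and anchors allow a fractional solution to be taken apart into LRU designs. The argument does not need to exclude cycles of overlapping LRUs, which can occur in optimal solutions. By Remark~\ref{rem:general}, it also applies to other partitioning problems whose costs have the same form.

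\begin{thebibliography}{9}

\bibitem[B\'ar\'asz et~al.(2005)]{barasz2005}
M.~B\'ar\'asz, J.~Becker, and A.~Frank. An algorithm for source location in directed graphs. \emph{Operations Research Letters}, 33(3):221--230, 2005.

\bibitem[Chekuri and Ene(2011)]{chekuri2011}
C.~Chekuri and A.~Ene. Approximation algorithms for submodular multiway partition. In \emph{Proceedings of FOCS}, 2011. arXiv:1105.2048.

\bibitem[Driessen et~al.(2023)]{driessen2023}
J.~Driessen, J.~de Kruijff, J.~Arts, and G.-J.~van Houtum. Optimal design of line replaceable units. \emph{Naval Research Logistics}, 2023. doi:10.1002/nav.22146. arXiv:2308.03388.

\bibitem[Fulkerson et~al.(1974)]{fulkerson1974}
D.~R. Fulkerson, A.~J. Hoffman, and R.~Oppenheim. On balanced matrices. \emph{Mathematical Programming Study}, 1:120--132, 1974.

\bibitem[Galvin(1995)]{galvin1995}
F.~Galvin. The list chromatic index of a bipartite multigraph. \emph{Journal of Combinatorial Theory, Series B}, 63(1):153--158, 1995.

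\bibitem[Gomory and Hu(1961)]{gomory1961}
R.~E. Gomory and T.~C. Hu. Multi-terminal network flows. \emph{Journal of the Society for Industrial and Applied Mathematics}, 9(4):551--570, 1961.

\bibitem[van den Heuvel and Johnson(2008)]{heuvel2008}
J.~van den Heuvel and M.~Johnson. Transversals of subtree hypergraphs and the source location problem in digraphs. \emph{Networks}, 51(2):113--119, 2008.

\bibitem[Sakashita et~al.(2006)]{sakashita2006}
M.~Sakashita, K.~Makino, H.~Nagamochi, and S.~Fujishige. Minimum transversals in posi-modular systems. In \emph{Algorithms -- ESA 2006}. Springer, 2006.

\bibitem[Svitkina and Tardos(2004)]{svitkina2004}
Z.~Svitkina and \'E.~Tardos. Min-max multiway cut. In \emph{Proceedings of APPROX--RANDOM}. Springer, 2004.

\end{thebibliography}

\end{document}
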